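# The conjugate and convex envelope of nonconvex bivariate piecewise linear-quadratic functions have linear smoothed complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a function given by arbitrary quadratics on $n$ triangles with disjoint interiors. Perturb each quadratic independently and at random, by at most $O(\sigma)$ times its own deviation from an affine function. This perturbation need not preserve continuity. We prove that the conjugate and the convex envelope of the perturbed function have expected size $O(n/\sqrt\sigma)$. The constant is absolute: it does not depend on the shapes of the triangles, on the coefficients, or on convexity of the pieces or of the domain. Both functions can be computed exactly, on a real RAM, in expected time $O(n\sigma^{-1/2}\log^{O(1)}n)$.

A polynomial dependence on $1/\sigma$ is necessary: for small $\sigma$ the size can be $\Omega(n\min\{n,\sigma^{-1/4}\})$. Without perturbation it can be $\Omega(n^2)$, even for a continuous function on a triangulated rectangle.

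## 1 Introduction

The convex envelope of a function is its best convex relaxation, and it is obtained by conjugating twice. Computational convex analysis therefore seeks classes of nonconvex functions whose conjugates can be written down at about the cost of reading the input. Piecewise linear-quadratic (PLQ) functions are the natural candidates.

Linear-time algorithms exist for data on grids [3] and for convex bivariate PLQ functions [4, 5]. Convex envelopes of a single bilinear term over a polygon are derived in [6, 7]. For nonconvex bivariate PLQ functions, Karmarkar and Lucet [1] compute the conjugate as the maximum of the conjugates of the pieces. They announce a linear running time, which they also formulate as a conjecture, and they announce the same bound for the convex envelope in [2]. The general theory of envelopes of surfaces bounds the size of such a maximum only by $O(n^{2+\varepsilon})$ [8].

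The linear bound fails in the worst case, because one edge of the input can contribute many separate pieces to the conjugate. We show that it holds after a small random perturbation of any input with bounded domain.

Our contribution is threefold: (1) we prove that, after an independent perturbation of relative size $\sigma$ of each piece, the conjugate and the convex envelope have expected size $O(n/\sqrt\sigma)$ (Theorem 8 and Proposition 9); (2) we compute both in that expected time up to logarithmic factors, which also gives a convex underestimator of prescribed accuracy for every unperturbed input (Theorem 10 and Corollary 11); and (3) we show that the exponent $1/2$ cannot be replaced by a number below $1/4$, and that the unperturbed size can be quadratic (Theorem 12).

The framework is the smoothed analysis of Spielman and Teng [9]. The closest results of this kind that we know concern convex hulls of perturbed points [10], visibility maps of perturbed terrains under geometric assumptions [11], and randomly weighted Voronoi diagrams [12]. Our proofs borrow the exchange of variables behind Toland duality [13], the counting of local maxima by persistence [14], and the sampling method of Clarkson and Shor [15]. The lower bound is in the spirit of the quadratic examples for convex hulls of moving points [16]. The main new step is Lemma 6. Over one triangle, the convex envelope of all the other pieces is ruled, and this reduces a two-dimensional count to a one-dimensional one.

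Section 2 fixes the model. Section 3 contains the upper bound and the algorithm, Section 4 the lower bound, and Section 5 the remaining questions.

## 2 Preliminaries

Let $T_1,\dots,T_n\subset\mathbb R^2$ be nondegenerate closed triangles with disjoint interiors, and let $q_1,\dots,q_n$ be polynomials of degree at most two. We study
$$f=\min_i\,(q_i+I_{T_i}),\qquad f^*(s)=\max_x\,(s\cdot x-f(x)),$$
where $I_T$ is the indicator function of $T$. The convex envelope of $f$ is $f^{**}$. Every PLQ function with bounded domain and two-dimensional pieces has this form after triangulation. We assume neither that $f$ is continuous nor that its domain is convex.

Fix a piece $(q,T)$. For an edge $e$ of $T$, let $b_e$ be the product of the barycentric coordinates of its two endpoints. There is a unique expression
$$q=\ell-\sum_e\kappa_e b_e$$
with $\ell$ affine. Parametrize $e$ affinely by $w(u)$, $0\le u\le1$. Then $q(w(u))=\ell(w(u))-\kappa_e u(1-u)$, so $q$ is strictly convex along $e$ exactly when $\kappa_e>0$.

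We call $M=\max_e|\kappa_e|$ the *sag* of the piece. It is unchanged by affine changes of variables and by adding an affine function to $q$.

For $0<\sigma\le1$, the *$\sigma$-perturbation* of the piece is
$$\tilde q=q-\sigma M\Big(\xi_0+\sum_e\xi_e b_e\Big),$$
where the four variables $\xi$ are independent and uniform on $[0,1]$. Since $\sum_e b_e\le1/3$ on $T$, we have
$$q-\tfrac43\sigma M\le\tilde q\le q\quad\text{on }T,\qquad |\tilde\kappa_e|\le2M. \tag{1}$$
Affine pieces are left unchanged. Different pieces are perturbed independently, and piece $i$ may have its own parameter $\sigma_i$. The resulting function is denoted $\tilde f$.

A *conic subdivision* consists of finitely many vertices and disjoint smooth arcs of lines or conics, together with the connected components of their complement, called faces. The *size* of $f^*$ is the least number of vertices, arcs and faces in a conic subdivision such that $f^*$ is a polynomial on each face.

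We write $c(X)$ for the number of connected components of $X$. The sets we count are semialgebraic, so $c(X)$ is finite. All implied constants are absolute. Algorithms run on a real RAM that can draw uniform random numbers and solve polynomial equations of bounded degree in constant time.

**Lemma 1.** If $p:W\to X$ is a continuous open surjection between semialgebraic sets and its fibers are connected, then $c(W)=c(X)$.

*Proof.* The components of $W$ are open, and each fiber lies in one of them. Their images are therefore disjoint, open and connected, and they cover $X$. ∎

## 3 Computing Conjugates

In Sections 3.1–3.3 we drop the tildes. Thus $f$, $q$ and $\kappa_e$ are the perturbed objects, while $M$ remains the original sag.

### 3.1 The subdivision of the conjugate

We call the following *active entities*:

- every vertex of a triangle, counted once;
- every open edge of a piece along which that piece is strictly convex;
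- the interior of every strictly convex piece.

For a vertex $v$, put $x_v(s)=v$, $D_v=\mathbb R^2$ and $F_v(s)=s\cdot v-f(v)$. For any other active entity $E$ of a piece $(q,T)$, let $x_E(s)$ maximize $s\cdot x-q(x)$ over the affine hull of $E$, and let $F_E(s)$ be the maximum. Put $D_E=\{s:x_E(s)\in E\}$.

The function $F_E$ is a polynomial of degree at most two with gradient $x_E$. The set $D_E$ is open and convex. We have
$$f^*(s)=\max\{F_E(s):s\in D_E\}. \tag{2}$$
Indeed, among the maximizers of $s\cdot x-q_i(x)$ over all $i$ and $x\in T_i$, choose one in an entity of least dimension. The piece is convex on that entity. If it were not strictly convex there, the objective would be constant on a line through the maximizer, and we could move to the relative boundary.

With probability one, distinct active entities have distinct polynomials. To see this, note that $F_E$ determines the affine hull of $E$ and the restriction of the piece to it. For entities other than vertices, equal hulls occur only in different pieces, whose variables $\xi_0$ are independent. We assume this event from now on.

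Let $U_E$ be the interior of $\{s\in D_E:f^*(s)=F_E(s)\}$. These sets are disjoint, and by (2) their union is dense.

**Proposition 2.** The components of the sets $U_E$ are the faces of a conic subdivision with $O(m)$ vertices, arcs and faces, where $m=\sum_E c(U_E)$. For each vertex $v$, $c(U_v)\le1$.

*Proof.* The complement $\Gamma$ of $\bigcup U_E$ is a closed semialgebraic set of dimension at most one.

An arc of $\Gamma$ cannot have the same $U_E$ on both sides. If it did, it would lie in the convex set $D_E$, and by continuity of $f^*$ it would lie in $U_E$. For the same reason $\Gamma$ has no isolated points and no free ends.

Regard as vertices the point at infinity and the points where at least three branches of $\Gamma$ meet. By Euler's formula, $\Gamma$ consists of $O(m)$ such vertices and $O(m)$ paths or closed curves. Each path or closed curve separates two fixed entities $E\ne E'$. It therefore lies in the conic $F_E=F_{E'}$ and splits into $O(1)$ smooth arcs.

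Finally, $f^*-F_v$ is convex and nonnegative, so its zero set is convex. ∎

It remains to bound $c(U_E)$ for edges and for interiors of triangles.

### 3.2 Edges

**Lemma 3.** Let $h=h_0+\sigma M\xi\,b$ be a continuous function on $[0,1]$, where $M>0$, $h_0$ and $b$ are fixed, $b(u)\ge u(1-u)$, and $\xi$ is uniform on $[0,1]$. Suppose $h(u)+2Mu^2$ is convex for every $\xi$. Then $\mathbb E\,c(\{h>0\})=O(\sigma^{-1/2})$.

*Proof.* At most two components have $0$ or $1$ as an endpoint. Any other component is an interval $(\alpha,\beta)$ with $h(\alpha)=h(\beta)=0$. On it, convexity gives
$$0<h(u)\le2M(u-\alpha)(\beta-u)\le M(\beta-\alpha)^2/2 .$$
Choose $j\ge1$ with $2^{-j}<\beta-\alpha\le2^{1-j}$. The interval contains a point $u=i2^{-j}$ with $0<i<2^j$, and there $0<h(u)\le2M4^{-j}$. For fixed $i$ and $j$, this last event has probability at most
$$\min\Big\{1,\ \frac{2\cdot4^{-j}}{\sigma u(1-u)}\Big\}.$$

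The indices with $2^j\le\sigma^{-1/2}$ contribute $O(\sigma^{-1/2})$ in total. For the others, use $\min\{1,t\}\le t^{3/4}$ and the integrability of $(u(1-u))^{-3/4}$. The sum over $i$ is then $O(\sigma^{-3/4}2^{-j/2})$, and the sum over these $j$ is $O(\sigma^{-1/2})$. ∎

**Lemma 4.** Fix all random variables except the variable $\xi_0$ of a strictly convex piece $(q,T)$. Let $e$ be an edge of $T$, and let $Z\subset\mathbb R^3$ be a fixed compact semialgebraic set. The set of $u\in[0,1]$ for which the tangent plane of $q$ at $w(u)$ lies strictly below $Z$ has $O(\sigma^{-1/2})$ components in expectation.

*Proof.* We may assume that $Z$ is nonempty. Let $Q$ be the quadratic part of $q$. The tangent plane at $w(u)$ is $x\mapsto q(x)-Q(x-w(u))$. The set in question is therefore $\{h<0\}$, where
$$h(u)=\max_{(x,z)\in Z}\big(q(x)-Q(x-w(u))-z\big).$$
Each expression in the maximum is $-\kappa_eu^2$ plus an affine function of $u$. Hence $h+2Mu^2$ is convex. Moreover $h=h_0+\sigma M(1-\xi_0)$ with $h_0$ fixed.

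A function has only countably many local maximum values, so almost surely $0$ is not a local maximum value of $h$. Then $h$ is positive somewhere between any two components of $\{h<0\}$. Thus $c(\{h<0\})\le1+c(\{h>0\})$, and Lemma 3 applies with $b=1$. ∎

**Proposition 5.** For every edge $e$ of a piece $(q,T)$, $\mathbb E\,c(U_e)=O(\sigma^{-1/2})$. Here $U_e=\emptyset$ if $e$ is not active.

*Proof.* Suppose $e$ is active. Let $Z\subset\mathbb R^3$ be the union of the graphs of all other pieces and the graph of $q$ over the other two closed edges of $T$. This compact set does not depend on $\xi_e$.

For $s\in D_e$, put $\pi_s(x)=s\cdot x-F_e(s)$. Let $V$ be the set of $s\in D_e$ such that

- (a) $\pi_s$ lies strictly below $Z$; and
- (b) if $q$ is strictly convex, the derivative of $\pi_s$ across $e$ into $T$ is strictly smaller than that of $q$ at $x_e(s)$.

*The set $V$ is open and dense in $U_e$.* It is open by compactness of $Z$. For $s\in V$ we have $\pi_s\le q$ on $T$. If $q$ is strictly convex, this follows from (b). Otherwise $q-\pi_s$ attains its minimum on $\partial T$, and it follows from (a). Hence $V\subset U_e$.

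Conversely, $f^*$ is differentiable on $U_e$, so for $s\in U_e$ the point $x_e(s)$ is the only maximizer of $s\cdot x-f(x)$. Condition (a) can then fail only if another piece agrees with $q$ at $x_e(s)$. Almost surely this happens at finitely many points of $e$, which excludes finitely many lines of slopes. Condition (b) excludes one more line.

It follows that $c(U_e)\le c(V)$. Map $s\in V$ to the parameter $u$ with $x_e(s)=w(u)$, and let $J$ be the image. This map is open and has convex fibers, so $c(V)=c(J)$ by Lemma 1.

*Splitting the two conditions.* Extend $w$ affinely to $\mathbb R$, put $\varphi=q\circ w$, and let $\tau_u$ be the tangent line of $\varphi$ at $u$, viewed in $\mathbb R^3$. Let $J_1$ be the set of $u\in(0,1)$ such that some nonvertical plane through $\tau_u$ lies strictly below $Z$. If $q$ is not strictly convex, then $J=J_1$.

Suppose $q$ is strictly convex. Let $\lambda$ be the barycentric coordinate of the vertex opposite $e$. Let $J_2$ be the set of $u$ for which the tangent plane $\pi$ of $q$ at $w(u)$ lies strictly below the graphs of the other pieces over $\{\lambda\le0\}$. We claim that $J=J_1\cap J_2$.

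The nonvertical planes through $\tau_u$ are $\pi+\nu\lambda$, and (b) says $\nu<0$. This gives $J\subset J_1\cap J_2$. Conversely, let $u\in J_1\cap J_2$, and let $\nu_1$ satisfy (a). If $\nu_1<0$, then $u\in J$. Otherwise take $\nu<0$ close to zero. It satisfies (a) over $\{\lambda\le0\}$ by compactness, and over $\{\lambda\ge0\}$ because $\nu<\nu_1$. This proves the claim.

Thus $c(J)\le c(J_1)+c(J_2)$, and Lemma 4 bounds $\mathbb E\,c(J_2)$.

*Counting the components of $J_1$.* Define
$$g(u)=\min\{z:(w(u),z)\in\operatorname{conv}Z\},$$
with value $+\infty$ if the set is empty. This convex function is finite and continuous on $[0,1]$, and it does not depend on $\xi_e$. By separation, $u\in J_1$ if and only if $\tau_u<g$ on $\mathbb R$. In particular $J_1\subset\{g>\varphi\}$.

Suppose $u_1<u<u_2$, with $u_1,u_2\in J_1$ and $u\notin J_1$. Then $g(u')\le\tau_u(u')$ for some $u'$. We have $\tau_u\le\tau_{u_1}<g$ on $(-\infty,u_1]$ and $\tau_u\le\tau_{u_2}<g$ on $[u_2,\infty)$. Hence $u_1<u'<u_2$, and $g(u')\le\varphi(u')$.

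Different components of $J_1$ therefore lie in different components of $\{u\in[0,1]:g(u)>\varphi(u)\}$. Apply Lemma 3 to $h=g-\varphi$, with $\xi=\xi_e$ and $b=u(1-u)$. ∎

### 3.3 Strictly convex pieces

Let $h$ be continuous on a triangle $T$, and let $p>0$. A set $P$ of local maximizers of $h$ on $T$ is *$p$-separated* if every path in $T$ between distinct points $x,x'\in P$ contains a point where
$$h\le\min\{h(x),h(x')\}-p .$$

**Lemma 6.** Let $q$ be a strictly convex quadratic on $T$ with all $\kappa_e\le2M$. Let $Z\subset\mathbb R^3$ be compact. Suppose its projection to the plane avoids $\operatorname{int}T$, and the convex hull of this projection contains $T$ in its interior. Put
$$g(x)=\min\{z:(x,z)\in\operatorname{conv}Z\},\qquad h=g-q .$$
Then every $p$-separated set for $h$ has $O(1+\sqrt{M/p})$ points.

*Proof.* By affine invariance, we may assume that $T$ has vertices $(0,0)$, $(1,0)$, $(0,1)$. The quadratic part $Q$ of $q$ has trace at most $4M$. With $\rho=\sqrt{p/(8M)}$, we get $Q(y)\le p/2$ whenever $|y|\le\rho$.

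Let $x$ be a local maximizer of $h$, and let $s\in\partial g(x)$. Then
$$h(y)\ge h(x)+(s-\nabla q(x))\cdot(y-x)-Q(y-x).$$
If $x\in\operatorname{int}T$, maximality forces $s=\nabla q(x)$, so
$$h(y)\ge h(x)-Q(y-x)\qquad(y\in T). \tag{3}$$
If $x$ lies on an open edge, the same reasoning gives (3) for $y$ on that edge. Two points of $P$ on the same open edge are thus more than $\rho$ apart, and $P$ has $O(1+1/\rho)$ points on $\partial T$.

Now take any finite subset $P'$ of $P\cap\operatorname{int}T$. For $x\in P'$, let $\pi_x$ be the supporting plane of $g$ at $x$, and put $K_x=\{g=\pi_x\}$. This is a compact convex set. Its extreme points belong to the projection of $Z$, so none is in $\operatorname{int}T$. Equality holds in (3) on $K_x\cap T$. We claim that
$$\operatorname{dist}(x,K_{x'}\cap T)>\rho\qquad(x\ne x'\text{ in }P'). \tag{4}$$
Otherwise, choose $y\in K_{x'}\cap T$ within distance $\rho$ of $x$. On $[x,y]$ we have $h\ge h(x)-p/2$, and $h$ is nondecreasing along the segment from $y$ to $x'$. This path contradicts separation, which proves (4). In particular, the planes $\pi_x$ are distinct and the sets $K_x$ have disjoint interiors.

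Choose a triangle $T'\subset\operatorname{int}T$ that contains $P'$ in its interior and has no vertex on the boundary of any $K_x$. At most three of the sets $K_x$ contain a vertex of $T'$. Discard the corresponding points. For each remaining $x$, all extreme points of $K_x\cap T'$ lie on the open sides of $T'$. Since $x\in\operatorname{int}T'$, the set $K_x$ meets at least two sides.

Fix two sides $e_1,e_2$ with common vertex $v$, and consider the remaining points whose sets meet both. For two of them, $x$ and $x'$, the affine function $D=\pi_{x'}-\pi_x$ is nonpositive on $K_x$ and nonnegative on $K_{x'}$. If $D(v)=0$, these signs force $D$ to vanish on $e_1$ and on $e_2$, hence everywhere. This is impossible.

So we may name the two points so that $D(v)<0$. Then $D$ increases strictly away from $v$ along both sides, and it is positive on the third side. Consequently, $K_x$ misses the third side, and on each of $e_1,e_2$ it weakly precedes $K_{x'}$.

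List these points as $x_1,\dots,x_N$ by decreasing $\pi_x(v)$. Choose $a_j\in K_{x_j}\cap e_1$ and $b_j\in K_{x_j}\cap e_2$. For $1<j<N$, the preceding paragraph gives
$$x_j\in\operatorname{conv}\{a_{j-1},a_{j+1},b_{j-1},b_{j+1}\}.$$
The segment $[a_{j-1},b_{j-1}]$ lies in $K_{x_{j-1}}$. By (4),
$$|a_{j+1}-a_{j-1}|+|b_{j+1}-b_{j-1}|>\rho .$$
Both sequences move monotonically along their sides, so summing over $j$ gives $(N-2)\rho\le4\sqrt2$. There are three choices of the pair of sides, and the lemma follows. ∎

**Proposition 7.** For the interior $E$ of every piece $(q,T)$, $\mathbb E\,c(U_E)=O(\sigma^{-1/2})$. Here $U_E=\emptyset$ if $q$ is not strictly convex.

*Proof.* Fix all variables except $\xi_0$, and suppose $q$ is strictly convex. This property does not depend on $\xi_0$, and neither does the open triangle $\Delta=D_E=\nabla q(\operatorname{int}T)$. Put $F=(q+I_T)^*$.

Let $Z$ consist of the graphs of the other pieces and three extra points whose projections surround $T$. Put
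$$G(s)=\max_{(x,z)\in Z}(s\cdot x-z),\qquad R=\{F>G\}.$$
Choose the extra points so high that their affine functions are below $F$ on $\overline\Delta$ for every $\xi_0$. On $U_E$ the maximizer is unique and belongs to no other triangle. Hence $U_E=R\cap\Delta$.

A component of $R\cap\Delta$ is either a component of $R$, or it has a point of $R\cap\partial\Delta$ in its closure. Each point of $R\cap\partial\Delta$ is in the closure of exactly one component, because small disks around it lie in $R$ and meet $\Delta$ in a convex set. That component is locally constant along $R\cap\partial\Delta$. Therefore
$$c(U_E)\le c(R)+c(R\cap\partial\Delta).$$
Lemma 4, applied to the three edges of $T$, bounds the expectation of the second term.

For the first term, consider
$$W=\{(x,s)\in T\times\mathbb R^2:\ s\cdot x-q(x)>G(s)\}.$$
This set is relatively open. It is convex in $x$ for fixed $s$, and convex in $s$ for fixed $x$. Its two projections are $R$ and $\{x\in T:g(x)>q(x)\}$, where $g=G^*$ is the function of Lemma 6. By Lemma 1, they have the same number of components.

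Write $\delta=\sigma M$ and $g-q=h+\delta\xi_0$, with $h$ fixed. We must count the components of $\{h>t\}$ for $t$ uniform in $[-\delta,0]$.

For a component $Y$ of $\{h>t\}$, let $x(Y)$ be the lexicographically first maximizer of $h$ on $Y$. Call $h(x(Y))-t$ the *height* of $Y$. Let $P(p)$ be the set of points $x(Y)$, taken over all levels $t$ and all components of height greater than $p$.

The set $P(p)$ is $p$-separated. Indeed, take distinct points $x$ and $x'=x(Y')$ in it. Name them so that $h(x)\ge h(x')$, with $x$ lexicographically first in case of equality. A path from $x'$ to $x$ on which $h>h(x')-p$ would stay in $Y'$, contradicting the choice of $x(Y')$.

At any level there are at most $|P(\delta)|$ components of height greater than $\delta$. A component of height in $(2^{-j-1}\delta,2^{-j}\delta]$ has its maximizer in $P(2^{-j-1}\delta)$. A given point plays this role with probability at most $2^{-j}$. By Lemma 6,
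$$\mathbb E\,c(R)\le|P(\delta)|+\sum_{j\ge0}2^{-j}\,|P(2^{-j-1}\delta)|=O\Big(\sigma^{-1/2}\sum_{j\ge0}2^{-j/2}\Big)=O(\sigma^{-1/2}).$$
This completes the proof. ∎

Propositions 2, 5 and 7 give the main result.

**Theorem 8.** Let $f$ be given by arbitrary quadratics on $n$ triangles with disjoint interiors. Apply independent $\sigma_i$-perturbations to its pieces. Then the expected size of $\tilde f^*$ is
$$O\Big(\sum_{i=1}^n\sigma_i^{-1/2}\Big).$$
The same bound holds for the subdivision of Proposition 2. If all $\sigma_i$ equal $\sigma$, the bound is $O(n/\sqrt\sigma)$.

### 3.4 Algorithm

We first show how to read the convex envelope from the conjugate.

**Proposition 9.** Given the subdivision of Proposition 2 for $\tilde f^*$, one obtains in time $O(m)$ a description of $\tilde f^{**}$ of total length $O(m)$.

*Proof.* The set $\partial\tilde f^*(s)$ is the convex hull of the points $x_E(s)$ for the faces incident to $s$ [17, Theorem 25.6]. On this set, $\tilde f^{**}(x)=s\cdot x-\tilde f^*(s)$. There are three cases.

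- A face in $U_E$ gives its affine image under $x_E$, on which $\tilde f^{**}=\tilde f$.
- An arc between $E$ and $E'$ gives the set swept by the segments $[x_E(s),x_{E'}(s)]$. The envelope is affine on each segment, with known values at its ends. This is a semialgebraic description of constant length.
- A vertex gives a polygon on which the envelope is affine. Its number of corners is at most the number of faces around the vertex.

These sets cover the interior of $\operatorname{dom}\tilde f^{**}$. Since the envelope is closed and convex, its boundary values are limits along segments from the interior. ∎

Theorem 8 applies to every subfamily of the pieces. This makes random sampling efficient.

Order the pieces at random, independently of the perturbation. Let $A_j$ consist of the first $\min\{2^j,n\}$ pieces, and let $\Phi_j$ be the maximum of their conjugates. We maintain the subdivision of $\Phi_j$ and its vertical decomposition $\mathcal D_j$ into trapezoids with conic top and bottom sides. The vertical direction is chosen at random, so that each trapezoid has $O(1)$ neighbors across its vertical walls.

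Each open trapezoid $\Delta$ carries its polynomial and a *conflict list* $L(\Delta)$. This lists the pieces whose conjugate exceeds $\Phi_j$ somewhere in $\Delta$. Round $j=0$ takes linear time. We pass from $j$ to $j+1$ in three steps.

**Step 1.** In each $\Delta$, compute the maximum of its polynomial and the conjugates of the pieces in $L(\Delta)\cap A_{j+1}$. By (2), it suffices to draw the curves $F_E=F_{E'}$ and the boundaries of the sets $D_E$. Decompose their arrangement into open subcells of constant complexity, and label each subcell by its winning polynomial.

**Step 2.** Erase boundaries having the same label on both sides. This gives the subdivision of $\Phi_{j+1}$. Compute $\mathcal D_{j+1}$ by a plane sweep and prepare it for point location [18].

**Step 3.** For every piece in $L(\Delta)$ and every subcell of $\Delta$, consider the part of the subcell where the conjugate of that piece exceeds $\Phi_{j+1}$. Choose a point in each of its $O(1)$ components, and locate these points in $\mathcal D_{j+1}$. From them, search across vertical walls through the trapezoids in conflict with the piece, visiting each at most once per piece.

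Step 3 finds all conflicts. Within a face of the new subdivision, the set where a piece exceeds $\Phi_{j+1}$ is open. Each of its components therefore meets a subcell of some $\Delta\in\mathcal D_j$. Since $\Phi_{j+1}\ge\Phi_j$, the piece belongs to $L(\Delta)$. The search thus starts in that component and reaches every trapezoid that meets it.

**Theorem 10.** Under the assumptions of Theorem 8, and for $n\ge2$, the algorithm computes $\tilde f^*$ and $\tilde f^{**}$ exactly in expected time
$$O\Big(\log^{O(1)}n\,\sum_{i=1}^n\sigma_i^{-1/2}\Big).$$

*Proof.* Fix the perturbation. A trapezoid and a polynomial are specified by $O(1)$ real parameters, and conflict is a semialgebraic condition of bounded complexity. By the standard bound on sign patterns [19], only $n^{O(1)}$ subsets of the pieces can occur as conflict lists.

Every list in round $j$ avoids $A_j$. A fixed set of $k$ pieces avoids $A_j$ with probability at most $\exp(-k|A_j|/n)$. Conditionally on $A_{j+1}$, a fixed set having $k$ pieces in $A_{j+1}$ avoids $A_j$ with probability at most $2^{-k}$. A union bound shows that, for any constant $a$, with probability at least $1-n^{-a}$ all lists in all rounds satisfy
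$$|L(\Delta)|=O(2^{-j}n\log n),\qquad |L(\Delta)\cap A_{j+1}|=O(\log n).$$
The algorithm always runs in polynomial time, so the exceptional event is negligible when $a$ is large enough.

Outside that event, each trapezoid has $\log^{O(1)}n$ subcells, and round $j+1$ costs
$$(|\mathcal D_j|+|\mathcal D_{j+1}|)\,2^{-j}n\log^{O(1)}n .$$
A vertical decomposition has size linear in that of the subdivision. Applying Theorem 8 to $A_j$ and averaging over the order gives
$$\mathbb E|\mathcal D_j|=O\Big(\frac{2^j}{n}\sum_i\sigma_i^{-1/2}\Big).$$
Sum over the $O(\log n)$ rounds and apply Proposition 9. ∎

The perturbation can also be applied deliberately. This gives a guarantee with no randomness in the input.

**Corollary 11.** Let $f$ be given by arbitrary quadratics on $n\ge2$ triangles with disjoint interiors, with sags $M_i$, and let $\varepsilon>0$. Put $N=n+\sum_i\sqrt{M_i/\varepsilon}$. In expected time $O(N\log^{O(1)}n)$ one can compute a convex function $g$ and its conjugate, with descriptions of expected length $O(N)$, such that for every outcome
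$$g\le f^{**}\le g+\varepsilon,\qquad f^*\le g^*\le f^*+\varepsilon .$$

*Proof.* Take $\sigma_i=\min\{1,3\varepsilon/(4M_i)\}$, with $\sigma_i=1$ if $M_i=0$. By (1), $\tilde f\le f\le\tilde f+\varepsilon$. Put $g=\tilde f^{**}$ and apply Theorem 10. ∎

For comparison, refining each triangle uniformly until linear interpolation has error $\varepsilon$ produces on the order of $n+\sum_iM_i/\varepsilon$ triangles.

## 4 Examples

The following examples show that some perturbation is needed, and that its cost is polynomial in $1/\sigma$.

**Theorem 12.** Let $n\ge5$.

(a) For $0<\sigma\le1/400$, there is a PLQ function on at most $n$ disjoint triangles whose $\sigma$-perturbation almost surely has a conjugate of size $\Omega(n\min\{n,\sigma^{-1/4}\})$.

(b) There is a continuous PLQ function on a rectangle, triangulated by $O(n)$ triangles, whose conjugate has size $\Omega(n^2)$.

*Proof.* (a) We use coordinates $(x,y)$ in the primal plane and $(s_1,s_2)$ in the dual plane. Put
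$$k=\big\lfloor\min\{n/5,(400\sigma)^{-1/4}\}\big\rfloor,\qquad \eta=\frac1{16k^2},\qquad x_j=\frac j{2k}\quad(1\le j\le k).$$
For each integer $r$ with $0\le r<\lfloor n/(3k+2)\rfloor$, we place $3k+2$ triangles.

- There are $k$ *long triangles*. The $j$th has vertices $(x_j,3r)$, $(x_j,3r+1)$ and $(x_j+1/(4k),3r)$. It carries the quadratic
$$y^2+\eta(1+x_j^2)+(x-x_j)-(x-x_j)^2 .$$
- There are $2(k+1)$ *small triangles*, one with a vertex at each point $(\pm1,y_{r,i})$, where $y_{r,i}=3r+i/k$ and $0\le i\le k$. Such a triangle carries the constant $y_{r,i}^2$. Their diameters are chosen sufficiently small below.

The small pieces are not perturbed. The long pieces have sag $1$, so by (1) they are lowered by at most $4\sigma/3<1/(256k^4)$. Before perturbation, each long piece lies above
$$\Psi(x,y)=y^2+\eta(1+x^2)$$
and agrees with $\Psi$ on its vertical edge.

First consider a line $s_2=2y_{r,i}$. On it, the small pieces give a conjugate value of at least $|s_1|+y_{r,i}^2$. Every perturbed long piece gives at most $|s_1|+y_{r,i}^2-\eta+4\sigma/3$, which is strictly smaller. Thus any face meeting this line carries an affine function whose gradient is a vertex of a small triangle.

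Next, for $0\le i<k$, put $\bar y=y_{r,i}+1/(2k)$ and take the tangent plane of $\Psi$ at $(x_j,\bar y)$. It touches the $j$th long piece of group $r$. The function $\Psi$ exceeds this plane by
$$(y-\bar y)^2+\eta(x-x_j)^2 .$$
On every other long triangle this is at least $\eta/(16k^2)=1/(256k^4)$. At each point $(\pm1,y_{r',i'})$, the small piece exceeds the plane by at least $1/(4k^2)-2\eta>0$. For sufficiently small diameters, all small pieces lie strictly above all these finitely many planes.

Consequently, near the slope $(2\eta x_j,2\bar y)$, only the $j$th long piece of group $r$ attains the perturbed conjugate. Select a face that meets this neighborhood.

The selected faces cannot meet the lines $s_2=2y_{r,i}$, so they are distinct for different pairs $(r,i)$. For the same pair and different $j$, they almost surely carry different polynomials. There are therefore at least $k^2\lfloor n/(3k+2)\rfloor=\Omega(nk)$ faces.

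(b) Use the unperturbed construction with $k=\lfloor n/5\rfloor$. Near the slope $(2\eta x_j,2\bar y)$, the conjugate equals
$$H_j(s)=s_1x_j+s_2^2/4-\eta(1+x_j^2).$$

Enclose the construction in a rectangle and triangulate the unused part with $O(n)$ triangles. Subdivide each added triangle at its centroid and at the midpoints of its edges that are not original edges. Each resulting triangle meets the original domain in at most one vertex or one edge. Give all new vertices a value $K$, set $\kappa_e=0$ on all new edges, and retain the original data elsewhere. This defines a continuous PLQ function on the rectangle.

Fix a bounded neighborhood of all the slopes considered above. For $K$ large enough and $s$ in this neighborhood, the maximum of $s\cdot(x,y)-f(x,y)$ is attained on the original domain. The conjugate there is unchanged. On the entire lines $s_2=2y_{r,i}$, the conjugate can only have increased, so it still exceeds every $H_j$. Each $H_j$ thus occurs on at least $k$ different faces, which gives $k^2$ faces in total. ∎

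By part (b), no algorithm that outputs the subdivision of the conjugate can run in linear time on all triangulated inputs. For that form of output, the linear bound announced and conjectured in [1] is false in the worst case.

## 5 Conclusion

A bivariate PLQ function can have a conjugate of quadratic size, but such behavior is unstable. After an independent perturbation of any fixed relative size, every input on $n$ triangles has a conjugate and a convex envelope of expected linear size. Both can then be computed in expected near-linear time.

### 5.1 Future Work

We have not determined the optimal exponent of $1/\sigma$, which lies between $1/4$ and $1/2$. Our perturbation treats the pieces independently and generally introduces small jumps between them. A perturbation that preserves continuity couples adjacent pieces and requires a further argument. Unbounded pieces are also outside our model. Finally, we do not know whether the unperturbed conjugate can always be computed in time near-linear in the combined size of the input and the output.
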